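\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\w}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\pen}{\mathrm{pen}}

\title{Minimax dependence on the number of classes\\
in multiclass classification of S.D.E.\ paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
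\maketitle

\begin{abstract}
We study the classification of discretely observed diffusion paths into $K$ classes that differ by their $\beta$-H\"older drifts, given $N$ labelled paths. For equiprobable classes, we prove that the minimax excess risk is, up to constants free of $N$ and $K$,
\[
\frac1K\min\left\{\sqrt{\log K}\left(\frac KN\right)^{\frac{\beta}{2\beta+1}},\ \left(\frac{K\log K}{N}\right)^{\frac{2\beta-1}{4\beta}},\ 1\right\}.
\]
The upper bound allows unbounded drifts, an unknown diffusion coefficient and an unknown $\beta$, and it extends to arbitrary class probabilities. We also construct models on which the adaptive $L_2$ risk minimizer of Denis and Ella-Mintsa, with a penalty of the size required by its analysis, misses this rate by a power of $K$.
\end{abstract}

{\bf Keywords.} Multiclass classification, Diffusion process, Minimax lower bound, Large number of classes, Empirical risk minimization.

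\section{Introduction}

Diffusion processes are a standard model for functional data, and the supervised classification of their paths has been studied since~\cite{Cadre}. In the multiclass problem, a label $Y\in\{1,\ldots,K\}$ selects the drift of the stochastic differential equation (s.d.e.)
\begin{equation}\label{eq:model}
dX_t=b^*_Y(X_t)\,dt+\sigma^*(X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0,
\end{equation}
and $Y$ has to be predicted from discrete observations of $X$, with the help of $N$ labelled paths. Denis and Ella-Mintsa~\cite{DE} proposed an empirical risk minimization (E.R.M.) algorithm based on the $L_2$ loss. For $\beta$-H\"older coefficients, they bound its excess risk by $N^{-\beta/(2\beta+1)}$ times a power of $\log N$. Their constant depends on $K$, their proof uses a lower bound on the class probabilities, and the effect of $K$ is examined only by simulation.

We ask how far this bound can be improved when $K$ is a parameter on the same footing as $N$. Three effects compete. Each drift is learned from only $N/K$ paths. A classifier compares $K$ estimated scores, so the largest of $K$ errors matters. On the other hand, each class carries less probability. We determine the resulting rate for all $N$ and $K$.

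\subsection{Related works}

Multiclass procedures for Model~\eqref{eq:model} are analyzed in~\cite{DDM,DDET,DE}, always for fixed $K$. The multivariate extension~\cite{ZFL} bounds the excess risk by the drift estimation and discretization errors, multiplied by a factor $K^2$. The minimax results that we know of concern two classes. The white noise model is treated in~\cite{GGM}. For Model~\eqref{eq:model}, Ella-Mintsa~\cite{E25} gives the lower bound $N^{-\beta/(2\beta+1)}$. He matches it for compactly supported drifts and $\sigma^*=1$, and up to a diverging factor in more general cases. Binary fast rates are studied in~\cite{E26,MR}.

For features in $\R^d$, the effect of a growing number of classes is studied in~\cite{AP,AGL}, and~\cite{AP} already observes that having more classes can help. Experiments in~\cite{HB} suggest that the square loss has difficulties when $K$ is large.

Several of our tools are borrowed. We use weighted versions of the least squares contrasts of~\cite{CGR,CG}, analyzed by the methods of~\cite{vdG} and made adaptive by Lepski's rule~\cite{Lepski}. Proposition~\ref{prop:env} bounds a Shtarkov integral~\cite{Shtarkov}; see~\cite{Mourtada} for Gaussian models. The factor $\sqrt{\log K}$ is familiar from best arm selection under uniform sampling~\cite{BMS}, and our lower bound controls a selected mean by an information term, in the spirit of~\cite{RZ}.

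\subsection{Main contribution}

\begin{enumerate}
\item[i)] We prove the lower bound displayed in the abstract for all $N$ and $K$ (Theorem~\ref{thm:lower}). The exponent of $N$ changes when $\log K$ reaches the effective dimension $(N/K)^{1/(2\beta+1)}$.
\item[ii)] We construct a classifier that attains this bound with no logarithmic loss (Theorem~\ref{thm:upper}), including when $\beta$ is unknown (Theorem~\ref{thm:adapt}). For arbitrary class probabilities, $K$ is replaced by the inverse of the \emph{largest} probability. In particular, the rate $N^{-\beta/(2\beta+1)}$ holds with a constant that depends neither on $K$ nor on the law of $Y$.
\item[iii)] We show that the approach of~\cite{DE} does not reach this rate. Any worst-case bound deduced from the $L_2$ risk through Zhang's inequality loses a factor $\sqrt{K/\log K}$ (Proposition~\ref{prop:L2}). Moreover, with a penalty that dominates the entropy of its models, the adaptive E.R.M.\ classifier itself loses a factor $K^{\beta/(2\beta+1)}/\sqrt{\log K}$ over a polynomial range of $K$ (Theorem~\ref{thm:ERM}).
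\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:model} describes the model and Section~\ref{sec:proc} the classifier. The minimax rate is stated in Section~\ref{sec:rates}. Section~\ref{sec:adapt} deals with adaptation and with the E.R.M.\ algorithm, and Section~\ref{sec:disc} with the questions left open. All proofs are in the Appendix.

\paragraph*{Notations.} We write $[K]=\{1,\ldots,K\}$ and $\gamma=\beta/(2\beta+1)$. The largest integer strictly smaller than $\beta$ is $\lfloor\beta\rfloor$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\asymp$ depend only on the parameters $\beta,R,c_0,c_1$ introduced below. They never depend on $N$, $n$, $K$ or the law of $Y$.

\section{Model and assumptions}\label{sec:model}

\subsection{Multiclass setup}

Let $K\ge2$ and $n\ge N\ge2$. In~\eqref{eq:model}, the Brownian motion $W$ is independent of $Y$, whose law $\p^*=(p_1^*,\ldots,p_K^*)$ is arbitrary. We set $p^*_{\max}=\max_kp_k^*$. With $t_i=i/n$, a path is observed through $\bar X=(X_{t_0},\ldots,X_{t_n})$, and $\Delta_iX=X_{t_{i+1}}-X_{t_i}$. The condition $n\ge N$ corresponds to the sampling regime of~\cite{DE}. The learning sample consists of $N$ independent copies $(\bar X^j,Y_j)$ of $(\bar X,Y)$.

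The risk of a classifier $g$ is $\cR(g)=\P(g(X)\neq Y)$. Its excess risk is $\cE(g)=\cR(g)-\cR(g^*)$, where the Bayes classifier $g^*$ has access to the whole path.

\subsection{Main assumptions}

Fix $\beta\ge1$, $R\ge1$ and $0<c_0\le1\le c_1$. Let $\Sigma=\Sigma(\beta,R)$ be the set of $f\in\mathcal C^{\lfloor\beta\rfloor}(\R)$ such that
\[
|f(0)|\le R,\qquad \|f^{(i)}\|_\infty\le R\ \ (1\le i\le\lfloor\beta\rfloor),\qquad
|f^{(\lfloor\beta\rfloor)}(x)-f^{(\lfloor\beta\rfloor)}(y)|\le R|x-y|^{\beta-\lfloor\beta\rfloor}.
\]
These functions are $R$-Lipschitz and may be unbounded. Let $\widetilde\Sigma=\{f\in\Sigma:\ c_0^2\le f\le c_1^2\}$.

\begin{assumption}\label{ass}
The drifts $b_1^*,\ldots,b_K^*$ belong to $\Sigma$, and $\sigma^{*2}$ belongs to $\widetilde\Sigma$.
\end{assumption}

This assumption is in force throughout. The drifts, $\sigma^*$ and $\p^*$ are unknown.

\subsection{Bayes classifier}

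Let $\Theta$ be the set of functions whose $\mathcal C^\beta$ norm on $[-A,A]$ is at most $R'A$ for every integer $A\ge1$. The constant $R'$ is chosen so that $b/u\in\Theta$ for all $b\in\Sigma$ and $u\in\widetilde\Sigma$. The set $\Theta$ is convex and symmetric, and it contains $\Sigma$ and the functions $\theta_k^*=b_k^*/\sigma^{*2}$.

For $\theta\in\Theta$, let $P_\theta$ be the law of the diffusion started at $0$ with drift $\theta\sigma^{*2}$ and diffusion coefficient $\sigma^*$, and let $E_\theta$ be its expectation. These diffusions do not explode, so Girsanov's theorem and localization give
\[
q_\theta:=\frac{dP_\theta}{dP_0}=e^{F_\theta(1)},\qquad
F_\theta(t)=\int_0^t\theta(X_s)\,dX_s-\frac12\int_0^t\theta^2(X_s)\,d\langle X\rangle_s .
\]
As in~\cite{DDM}, $g^*$ maximizes $Q_k=p_k^*q_{\theta_k^*}$ over $k$, and
\begin{equation}\label{eq:excess}
\cE(g)=E_0\Big[\max_kQ_k-Q_{g(X)}\Big].
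\end{equation}

\begin{prop}\label{prop:env}
For every finite family $(\theta_k)$ in $\Theta$ and every measurable functional $U\ge0$ of the path,
\[
E_0\Big[U\max_kq_{\theta_k}\Big]\le C\sup_{\vartheta\in\Theta}\big(E_\vartheta U^2\big)^{1/2}.
\]
In particular $p^*_{\max}\le1-\cR(g^*)\le Cp^*_{\max}$, and $\cE(g)\le Cp^*_{\max}$ for every classifier $g$.
\end{prop}

An excess risk should therefore be compared with $p^*_{\max}$. The accuracy of $g$ is asymptotically equivalent to that of $g^*$ if and only if $\cE(g)/p^*_{\max}\to0$.

\section{Classification procedure}\label{sec:proc}

\subsection{Procedure}

Let $N_k$ be the number of paths with label $k$, and let $\w p_k=N_k/N$ and $w(x)=e^{-|x|}$. For each class with $N_k\ge1$, we solve the two convex problems
\begin{align*}
\w b_k&\in\argmin_{f\in\Sigma}\sum_{j:Y_j=k}\ \sum_{i=0}^{n-1}w^2(X^j_{t_i})\big(n\Delta_iX^j-f(X^j_{t_i})\big)^2,\\
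\w\sigma_k^2&\in\argmin_{f\in\widetilde\Sigma}\sum_{j:Y_j=k}\ \sum_{i=0}^{n-1}w^2(X^j_{t_i})\big(n(\Delta_iX^j)^2-f(X^j_{t_i})\big)^2 .
\end{align*}
Both constraint sets are compact for locally uniform convergence, so measurable minimizers exist. We set $\w\theta_k=\w b_k/\w\sigma_k^2\in\Theta$ and
\begin{equation}\label{eq:classifier}
\w g(\bar X)\in\argmax_{k:N_k\ge1}\ \w p_k\exp\big(\bar F_{\w\theta_k}\big),\qquad
\bar F_\theta=\sum_{i=0}^{n-1}\Big(\theta(X_{t_i})\Delta_iX-\frac12\theta^2(X_{t_i})(\Delta_iX)^2\Big).
\end{equation}

\subsection{Two general inequalities}

We measure errors with the population and empirical seminorms
\[
\|f\|_\theta^2=E_\theta\int_0^1(w^2f)^2(X_s)\,ds,\qquad
\|f\|_{N,k}^2=\frac1{N_kn}\sum_{j:Y_j=k}\ \sum_{i=0}^{n-1}(wf)^2(X^j_{t_i}).
\]
The next result is the main step of the upper bound. It controls the errors on $J$ likelihoods at once. The cost is $\sqrt{\log(eJ)}$ rather than $J$, and it stops growing when $\log(eJ)$ reaches $\rho^{-1/\beta}$.

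\begin{prop}\label{prop:max}
Let $\rho>0$, and let $\theta_k,\theta_k'\in\Theta$ satisfy $\|\theta_k'-\theta_k\|_{\theta_k}\le\rho$ for $k\in[J]$. Then
\[
E_0\max_{k\in[J]}|q_{\theta_k'}-q_{\theta_k}|\le C\min\Big\{\rho\sqrt{\log(eJ)},\ \rho^{1-\frac1{2\beta}},\ 1\Big\}.
\]
\end{prop}

The value of $\rho$ is provided by the following deviation bound.

\begin{prop}\label{prop:est}
Let $\eta_k=\eta_k(\beta)=N_k^{-\gamma}+\sqrt{\log(eN)/N_k}$. With probability at least $1-CN^{-2}$, for all $k$ with $N_k\ge1$:
\begin{enumerate}
\item[(i)] $\|\w b_k-b_k^*\|_{N,k}+\|\w\sigma_k^2-\sigma^{*2}\|_{N,k}\le C\eta_k$;
\item[(ii)] $\|b/u-\theta_k^*\|_{\theta_k^*}\le C\big(\|b-b_k^*\|_{N,k}+\|u-\sigma^{*2}\|_{N,k}+\eta_k\big)$ for all $b\in\Sigma$ and $u\in\widetilde\Sigma$.
\end{enumerate}
\end{prop}

\section{Rates of convergence}\label{sec:rates}

For $m>0$ and $L\ge1$, define
\begin{equation}\label{eq:psi}
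\psi(m,L)=\min\Big\{\sqrt L\,m^{-\gamma},\ (L/m)^{\frac{2\beta-1}{4\beta}},\ 1\Big\}=
\begin{cases}
\sqrt L\,m^{-\gamma}&\text{if }m\ge L^{2\beta+1},\\
(L/m)^{\frac{2\beta-1}{4\beta}}&\text{if }L\le m\le L^{2\beta+1},\\
1&\text{if }m\le L.
\end{cases}
\end{equation}
For $p\in(0,1]$, let
\[
\Psi_N(p)=p\,\psi\big(Np,\log(e/p)\big).
\]
The rate in the abstract is of order $\Psi_N(1/K)$.

\subsection{Lower bound}

Let $\mathcal M_K$ be the set of models with $K$ equiprobable classes, $\sigma^*\equiv1$, and infinitely differentiable drifts in $\Sigma$ that vanish outside $[0,1]$.

\begin{theo}\label{thm:lower}
For all $K\ge2$ and $N\ge2$,
\[
\inf_{\widetilde g}\ \sup_{\mathcal M_K}\ \E[\cE(\widetilde g)]\ge c\,\Psi_N(1/K).
\]
The infimum is over all classifiers built from the learning sample, even if all paths are observed continuously.
\end{theo}

The proof uses two constructions. When $N/K\ge\log^{2\beta+1}(eK)$, every class receives its own perturbation, too small to be estimated. Otherwise most classes have zero drift, and about $K^{1/4}$ of them receive a larger perturbation. The difficulty is then to find these classes, and this changes the exponent.

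\subsection{Upper bound}

\begin{theo}\label{thm:upper}
For all $K\ge2$, $n\ge N\ge2$ and $\p^*$, the classifier~\eqref{eq:classifier} satisfies
\[
\E[\cE(\w g)]\le C\,\Psi_N(p^*_{\max}).
\]
\end{theo}

\begin{coro}\label{coro}
Over the models with $K$ classes that satisfy Assumption~\ref{ass}, the minimax excess risk is $\asymp\Psi_N(1/K)$ if the classes are equiprobable. It is $\asymp N^{-\beta/(2\beta+1)}$ if $\p^*$ ranges over all probability vectors.
\end{coro}

For equiprobable classes and $N/K\ge\log^{2\beta+1}(eK)$, the optimal constant in front of $N^{-\beta/(2\beta+1)}$ is thus of order $K^{-(\beta+1)/(2\beta+1)}\sqrt{\log K}$, which tends to zero with $K$. On the relative scale of Proposition~\ref{prop:env}, the Bayes accuracy can be approached uniformly if and only if $N/(K\log K)\to\infty$. More precisely, for $\varepsilon$ below a constant, the number of paths needed to guarantee $K\,\E[\cE]\le\varepsilon$ is of order
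\[
K\min\Big\{\big(\varepsilon^{-2}\log K\big)^{\frac{2\beta+1}{2\beta}},\ \varepsilon^{-\frac{4\beta}{2\beta-1}}\log K\Big\}.
\]
The second term is the smaller one when $\varepsilon$ is fixed and $K\to\infty$. For Lipschitz drifts, the dependence on $\varepsilon$ then moves from $\varepsilon^{-3}$ to $\varepsilon^{-4}$.

\section{Adaptive classifiers}\label{sec:adapt}

\subsection{Adaptation to the smoothness}

Suppose that $\beta$ is only known to lie in $[1,\bar\beta]$, and let $\mathcal B=\{1+i/\log(eN):i\in\mathbb N_0\}\cap[1,\bar\beta]$. Fix a class $k$ and one of its two least squares problems. For $\beta'\in\mathcal B$, let $\w f_{\beta'}$ be the solution obtained with $(\beta',2R)$ in place of $(\beta,R)$. We select the largest $\beta'\in\mathcal B$ such that
\[
\|\w f_{\beta'}-\w f_{\beta''}\|_{N,k}\le\lambda\,\eta_k(\beta'')\qquad\text{for all }\beta''\in\mathcal B\text{ with }\beta''\le\beta'.
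\]
Let $\w g_{\rm ad}$ be the classifier~\eqref{eq:classifier} built from the selected functions.

\begin{theo}\label{thm:adapt}
There are constants $\lambda$ and $C$, depending only on $\bar\beta,R,c_0,c_1$, such that $\E[\cE(\w g_{\rm ad})]\le C\,\Psi_N(p^*_{\max})$ whenever Assumption~\ref{ass} holds with some $\beta\in[1,\bar\beta]$.
\end{theo}

\subsection{\texorpdfstring{Limits of $L_2$ risk minimization}{Limits of L2 risk minimization}}

The $L_2$ risk of a score function $\h=(h^1,\ldots,h^K)$ is
\[
\cR_2(\h)=\sum_{k=1}^K\E\big[\big(2\cdot\one_{\{Y=k\}}-1-h^k(X)\big)^2\big].
\]
It is minimized by $\h^*=2\pi^*-1$, where $\pi_k^*(X)=\P(Y=k\mid X)$. Let $g_\h$ be the smallest index that maximizes $h^k$. The general rate in~\cite{DE} is obtained from Zhang's inequality~\cite{Zhang}, which bounds $\E[\cE(g_{\w\h})]$ by a constant times $(\E[\cR_2(\w\h)-\cR_2(\h^*)])^{1/2}$.

\begin{prop}\label{prop:L2}
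For $2\le K\le N$, every estimator $\widetilde\h$ of the score function satisfies
\[
\sup_{\mathcal M_K}\ \E\big[\cR_2(\widetilde\h)-\cR_2(\h^*)\big]\ge\frac cK\Big(\frac KN\Big)^{2\gamma}.
\]
\end{prop}

Hence this argument can give at best $K^{-1/2}(K/N)^\gamma$, whatever the estimator. For $K\ge N^{2\beta/(4\beta+1)}$, this does not improve on the bound $C/K$ satisfied by every classifier.

We turn to the algorithm of~\cite{DE} itself. Let $(B_\ell)$ be the $D+r_0$ $B$-splines of fixed degree $r_0$ associated with $D$ equal subintervals of $[-\log N,\log N]$. Set
\[
\mathcal S_D=\Big\{\sum_\ell a_\ell B_\ell:\ \sum_\ell a_\ell^2\le(D+r_0)\log^3N\Big\},\qquad
\widetilde{\mathcal S}_D=\big\{\max(f,1/\log N):\ f\in\mathcal S_D\big\}.
\]
Let $\widetilde\p$ be the vector of frequencies in an independent sample of $N$ labels. The model $\mathbf H_{D_1,D_2}$ consists of the scores $2\pi-1$, where $\pi$ is the probability vector given by
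\[
\pi_k\propto\widetilde p_k\,e^{G_k},\qquad
G_k=\sum_{i=0}^{n-1}\Big(\frac{b_k}{\sigma^2}(X_{t_i})\Delta_iX-\frac1{2n}\frac{b_k^2}{\sigma^2}(X_{t_i})\Big),\qquad
b_k\in\mathcal S_{D_1},\ \sigma^2\in\widetilde{\mathcal S}_{D_2}.
\]
Let $\w\cR_2$ be the empirical $L_2$ risk. The adaptive E.R.M.\ $(\w D_1,\w D_2,\w\h)$ minimizes
\[
\w\cR_2(\h)+\pen(D_1,D_2),\qquad \pen(D_1,D_2)=\kappa\,\frac{(D_1+D_2)\log N}{N},
\]
over $D_1,D_2\in[N]$ and $\h\in\mathbf H_{D_1,D_2}$. The proof of its oracle inequality~\cite[Theorem~5.1]{DE} requires $N\pen(D_1,D_2)$ to exceed the entropy of $\mathbf H_{D_1,D_2}$, multiplied by a Bernstein constant that grows with $K$. As the entropy is proportional to $K$, that proof concerns values of $\kappa$ for which $\kappa/K$ is large.

\begin{theo}\label{thm:ERM}
There are constants $\kappa_0,c>0$, depending only on $\beta,R,r_0$, such that for $n=N$, $2\le K\le N^{1/(2\beta+4)}$ and $\kappa\ge\kappa_0K$,
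\[
\sup_{\mathcal M_K}\ \E[\cE(g_{\w\h})]\ \ge\ \frac cK\Big(\frac{K^2}{N}\Big)^{\gamma}\ \ge\ \frac{c\,K^{\gamma}}{\sqrt{\log(eK)}}\,\Psi_N(1/K).
\]
\end{theo}

In the models that we construct, a single class has a nonzero drift, of size $a$. Learning it lowers the misclassification risk by about $a/K$. It lowers the $L_2$ risk by only $a^2/K^2$, which does not compensate the penalty. By Theorem~\ref{thm:adapt}, this loss is not a price of adaptation.

\section{Discussion}\label{sec:disc}

The minimax excess risk in Model~\eqref{eq:model} is now known up to constants as a function of both $N$ and $K$. These constants can be large when $R$ is large or $c_0$ is small, and we have not tried to optimize them.

Three questions remain open. Theorem~\ref{thm:ERM} does not cover a constant $\kappa$ independent of $K$, such as the value $\kappa=1$ used in the experiments of~\cite{DE}. We have not studied the role of $K$ under a margin assumption. Finally, our proofs use the primitive of the drift and local times, so multivariate diffusions need other arguments.

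\newpage
\begin{center}\Large\bf Appendix\end{center}
\appendix

We write $\xi(s)=t_i$ for $s\in[t_i,t_{i+1})$, $X^*=\sup_{t\le1}|X_t|$ and $\|f\|_w=\sup_xw(x)|f(x)|$. Note that $\|f\|_\theta\le\|f\|_w$ and $\|f\|_{N,k}\le\|f\|_w$. For an integer $A\ge1$, let $\tau_A=1\wedge\inf\{t:|X_t|=A\}$. The events $\Omega_A=\{A-2\le X^*<A-1\}$, $A\ge2$, partition the path space, and $\tau_{A-1}=\tau_A=1$ on $\Omega_A$. Nets are always taken inside the set that they cover. All the constants in the upper bounds can be chosen uniformly over $\beta\in[1,\bar\beta]$.

\section{Technical results}

Besides standard stochastic calculus, including the Burkholder--Davis--Gundy (BDG) inequality, we use the following known results.
\begin{enumerate}
\item[(T1)] \cite[Theorem~2.7.1]{vdVW}. For $\varepsilon>0$, the unit ball of $\mathcal C^\beta([0,1])$ has an $\varepsilon$-net for the supremum norm with log-cardinality at most $C\varepsilon^{-1/\beta}$.
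\item[(T2)] \cite{BY}. Let $(\ell_t^x)$ be the local times of a continuous semimartingale with local martingale part $M$ and finite variation part $B$. For $r\ge1$,
$\|\sup_x\ell^x_\infty\|_{L^r}\le C_r\|\langle M\rangle_\infty^{1/2}+\int_0^\infty|dB_s|\|_{L^r}$.
\item[(T3)] Rosenthal's inequality~\cite{Pinelis}. For independent centered variables $U_j$ and $r\ge2$,
$\|\sum U_j\|_{L^r}\le C\sqrt r(\sum\E U_j^2)^{1/2}+Cr(\sum\E|U_j|^r)^{1/r}$, with $C$ absolute.
\item[(T4)] Warren's bound~\cite{GJ}. A list of $T\ge d$ real polynomials of degree at most $r$ in $d$ variables takes at most $(8erT/d)^d$ sign vectors in $\{-,0,+\}^T$.
\item[(T5)] \cite[Theorem~2.6.4, Corollary~2.2.8]{vdVW}. For a probability $P$ and $\varepsilon\in(0,1]$, a class of sets with VC dimension at most $d\ge1$ has an $\varepsilon$-net in $L^2(P)$ with log-cardinality at most $Cd\log(2/\varepsilon)$. If $\omega$ is a vector of independent uniform signs and $0\in S\subset\R^D$ has Euclidean covering numbers $\mathcal N(\varepsilon)$, then $\E\sup_{z\in S}|\langle\omega,z\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$.
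\end{enumerate}
We also use an elementary change of measure. We have $y\le2x+2(\sqrt x-\sqrt y)^2$ for $x,y\ge0$, and the squared Hellinger distance is at most the Kullback--Leibler divergence. Hence, for probabilities $P,P'$ and a bounded variable $V\ge0$,
\begin{equation}\label{eq:change}
\int V\,dP'\le2\int V\,dP+2\|V\|_\infty\,\mathrm{KL}(P,P').
\end{equation}

\begin{lemme}\label{lem:mart}
Let $M^1,\ldots,M^J$ be continuous martingales on $[0,1]$, started at $0$, with bounded brackets. Then $\E\max_k(M_1^k)^2\le16\log(16J)\,\E\max_k\langle M^k\rangle_1$.
\end{lemme}

\begin{proof}
Let $S=\sup_t\max_k|M_t^k|$ and $V=2\log(16J)\max_k\langle M^k\rangle_1$. On $\{S>2x\}$, some $M^k$ moves by at least $x$ after the first time at which $\max_k|M^k_t|=x$. The exponential inequality, applied conditionally at this time, gives
\[
\P(S>2x,\ V\le x^2)\le2Je^{-\log(16J)}\,\P(S\ge x)=\tfrac18\P(S\ge x).
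\]
Integrating against $2x\,dx$, we get $\frac14\E S^2\le\frac18\E S^2+\E V$. The claim follows since $\E S^2<\infty$.
\end{proof}

\begin{lemme}\label{lem:Theta}
Let $A\ge2$ be an integer.
\begin{enumerate}
\item[(a)] For $\varepsilon>0$, $\Theta$ has an $\varepsilon$-net for $\|\cdot\|_w$ with log-cardinality at most $C\varepsilon^{-1/\beta}$.
\item[(b)] For $\theta\in\Theta$ and $x\ge0$, $P_\theta(X^*\ge x)\le Ce^{-cx^2}$. Moreover $|F_\theta(\tau_A)|\le CA^2$ a.s.
\item[(c)] There is a set $\Theta_A\subset\Theta$ with at most $e^{CA^{3/2}}$ elements such that every $\theta\in\Theta$ has a center $\vartheta\in\Theta_A$ satisfying
\[
\sup_{[-A,A]}|\theta-\vartheta|\le\sqrt A,\qquad |F_\theta(\tau_A)-F_\vartheta(\tau_A)|\le CA^{3/2}\quad\text{a.s.}
\]
\item[(d)] For $\theta,\vartheta\in\Theta$ and $r\ge2$, $\|\bar F_\theta-F_\theta(1)\|_{L^r(P_\vartheta)}\le C_rn^{-1/2}$.
\end{enumerate}
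\end{lemme}

\begin{proof}
(a) On $\{j-1\le|x|\le j\}$, an accuracy $\varepsilon e^{j-1}/2$ suffices. By (T1) this costs an entropy of at most $C(je^{-j}/\varepsilon)^{1/\beta}$, and nothing for large $j$. We sum over $j\ge1$.

(b) The drift is bounded by $C(1+|x|)$. By Gronwall's lemma, $X^*\le C(1+\sup_t|M_t|)$ for a martingale $M$ with bracket at most $c_1^2$, which gives the tail bound. The It\^o--Tanaka formula for the primitive of $\theta$ gives
\begin{equation}\label{eq:ito}
F_\theta(t)=\int_0^{X_t}\theta(x)\,dx-\frac12\int_0^t\big((\theta'+\theta^2)\sigma^{*2}\big)(X_s)\,ds .
\end{equation}
On $[-A,A]$ we have $|\theta|\le CA$ and $|\theta'|\le CA$ a.e., whence the second bound.

(c) By (T1) on each unit interval, $\Theta$ has a $\sqrt A$-net for the supremum norm on $[-A,A]$ with log-cardinality at most $CA\cdot A^{1/(2\beta)}\le CA^{3/2}$. On this interval, $|\theta'-\vartheta'|\le CA$ and $|\theta^2-\vartheta^2|\le CA^{3/2}$. We conclude with~\eqref{eq:ito}.

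(d) By It\^o's formula for $(\Delta_iX)^2$,
\begin{multline*}
\bar F_\theta-F_\theta(1)=\int_0^1\big[\theta(X_{\xi(s)})-\theta(X_s)-\theta^2(X_{\xi(s)})(X_s-X_{\xi(s)})\big]dX_s\\
-\frac12\int_0^1\big[\theta^2(X_{\xi(s)})-\theta^2(X_s)\big]d\langle X\rangle_s .
\end{multline*}
Both integrands are bounded by $C(1+X^*)^2|X_s-X_{\xi(s)}|$. The claim follows from (b) and the BDG and H\"older inequalities.
\end{proof}

The next lemma exchanges a maximum and an expectation, at a cost that does not depend on the number of functions.

\begin{lemme}\label{lem:occ}
For $\vartheta\in\Theta$, an integer $A\ge2$ and a finite family of nonnegative Borel functions $f_k$,
\[
E_\vartheta\max_k\int_0^{\tau_{A-1}}f_k(X_s)\,ds\le CA^4\max_kE_\vartheta\int_0^{\tau_A}f_k(X_s)\,ds .
\]
\end{lemme}

\begin{proof}
Let $(\ell_t^x)$ be the local times of $X$, and let $\mu(x)=E_\vartheta\ell^x_{\tau_A}$. By the occupation formula, it suffices to prove that
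\begin{equation}\label{eq:ratio}
E_\vartheta\sup_{|x|\le A-1}\frac{\ell^x_{\tau_{A-1}}}{\mu(x)}\le CA^4 .
\end{equation}
We treat $x\in[0,A-1]$; negative levels are handled in the same way. Let $T_x$ be the hitting time of $x$. Set $s_x=1-T_x$ if $T_x\le\tau_{A-1}$, and $s_x=0$ otherwise. The function $H(x)=E_\vartheta\sqrt{s_x}$ is nonincreasing and at most $1$. Until $\tau_A$, the drift is bounded by $CA$.

No local time accumulates at levels $y\ge x$ before $T_x$. The strong Markov property and (T2) give
\begin{equation}\label{eq:up}
E_\vartheta\sup_{y\ge x}\ell^y_{\tau_{A-1}}\le CE_\vartheta\big[\sqrt{s_x}+As_x\big]\le CA\,H(x).
\end{equation}

Next, start the diffusion at $x$ and stop it at its exit time $S$ from $(x-1,x+1)$. Let $M$ be its martingale part, and let $t\le c'/A^2$ with $c'$ small. By Doob's inequality, $S>t$ with probability at least $1/2$. Hence $\E M_t^2\ge ct$ and $\E M_t^4\le Ct^2$, so that $\E|M_t|\ge c\sqrt t$ by H\"older's inequality. For $c'$ small enough, Tanaka's formula then gives $\E\ell^x_{t\wedge S}\ge\E|M_t|-CAt\ge c\sqrt t/2$. We apply this after $T_x$ with $t=c's_x/A^2$, and obtain
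\begin{equation}\label{eq:low}
\mu(x)\ge c\,H(x)/A .
\end{equation}

Under $P_0$, $X$ is a time-changed Brownian motion with $\langle X\rangle_{1/2}\ge c_0^2/2$. It therefore leaves $(1-A,A-1)$ through the upper end before time $1/2$ with probability at least $e^{-CA^2}$. By Lemma~\ref{lem:Theta}(b), the same holds under $P_\vartheta$ with a larger $C$. Thus $H(A-1)\ge e^{-CA^2}$.

Consequently, $[0,A-1]$ is the union of at most $CA^2$ intervals of the form $\{2^{-j-1}<H\le2^{-j}\}$. On such an interval, $\mu\ge c2^{-j}/A$ by~\eqref{eq:low}, and the expected supremum of $\ell^x_{\tau_{A-1}}$ is at most $CA2^{-j}$ by~\eqref{eq:up} and monotone convergence. Summing over the intervals proves~\eqref{eq:ratio}.
\end{proof}

\section{Proofs of Sections~\ref{sec:model} and~\ref{sec:proc}}

\subsection{Proof of Proposition~\ref{prop:env}}

On $\Omega_A$, Lemma~\ref{lem:Theta}(c) gives $\max_kq_{\theta_k}\le e^{CA^{3/2}}\sum_{\vartheta\in\Theta_A}q_\vartheta$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:Theta}(b),
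\[
E_0\Big[U\max_kq_{\theta_k}\Big]\le\sum_{A\ge2}e^{CA^{3/2}}\sum_{\vartheta\in\Theta_A}E_\vartheta[U\one_{\Omega_A}]
\le\sum_{A\ge2}e^{CA^{3/2}-cA^2}\sup_{\vartheta\in\Theta}(E_\vartheta U^2)^{1/2},
\]
and the series converges. The other claims follow with $U=1$, since $1-\cR(g^*)=E_0\max_kQ_k$. \qed

\subsection{Proof of Proposition~\ref{prop:max}}

The bound by a constant follows from Proposition~\ref{prop:env}. We prove the other two.

\paragraph*{First bound.}
Let $\delta_k=\theta_k'-\theta_k$, and let $\theta_{k,u}=\theta_k+u\delta_k\in\Theta$ for $u\in[0,1]$. Then
\[
q_{\theta_k'}-q_{\theta_k}=\int_0^1q_{\theta_{k,u}}S_{k,u}\,du,\qquad
S_{k,u}=\int_0^1\delta_k(X_s)\big(dX_s-\theta_{k,u}(X_s)\,d\langle X\rangle_s\big).
\]
Fix $u$ and $A\ge2$. The variable $V_k=\int_0^{\tau_A}\delta_k^2(X_s)ds$ satisfies $V_k\le CA^2$ and $E_{\theta_k}V_k\le e^{4A}\rho^2$. For paths stopped at $\tau_A$, we have $\mathrm{KL}(P_{\theta_k},P_{\theta_{k,u}})\le CE_{\theta_k}V_k$. Thus~\eqref{eq:change} gives $E_{\theta_{k,u}}V_k\le CA^2e^{4A}\rho^2$.

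For $\vartheta\in\Theta_A$, let $I_\vartheta$ be the set of indices $k$ for which $\vartheta$ is the center of $\theta_{k,u}$. By Lemma~\ref{lem:Theta}(c), $E_\vartheta V_k\le e^{CA^{3/2}}\rho^2$ for $k\in I_\vartheta$. Lemma~\ref{lem:occ} then yields
\[
E_\vartheta\max_{k\in I_\vartheta}\int_0^{\tau_{A-1}}\delta_k^2(X_s)\,ds\le e^{CA^{3/2}}\rho^2 .
\]
Let $M$ be the martingale part of $X$ under $P_\vartheta$. On $\Omega_A$,
\[
S_{k,u}=\int_0^{\tau_{A-1}}\delta_k(X_s)\,dM_s+\int_0^{\tau_{A-1}}\big(\delta_k(\vartheta-\theta_{k,u})\sigma^{*2}\big)(X_s)\,ds .
\]
We apply Lemma~\ref{lem:mart} to the first term. For the second, we use $|\vartheta-\theta_{k,u}|\le\sqrt A$ and the Cauchy--Schwarz inequality. This gives
\[
E_\vartheta\Big[\one_{\Omega_A}\max_{k\in I_\vartheta}S_{k,u}^2\Big]\le e^{CA^{3/2}}\rho^2\log(eJ).
\]
Since $P_\vartheta(\Omega_A)\le Ce^{-cA^2}$, it follows that
\[
E_0\Big[\one_{\Omega_A}\max_kq_{\theta_{k,u}}|S_{k,u}|\Big]
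\le e^{CA^{3/2}}\sum_{\vartheta\in\Theta_A}E_\vartheta\Big[\one_{\Omega_A}\max_{k\in I_\vartheta}|S_{k,u}|\Big]
\le e^{CA^{3/2}-cA^2}\rho\sqrt{\log(eJ)}.
\]
We sum over $A$ and integrate over $u$.

\paragraph*{Second bound.}
We may assume that $\rho\le1$. Let $\Pi_j$ be a nearest point map onto the $2^{-j}\rho$-net of Lemma~\ref{lem:Theta}(a). There are at most $\exp(C(2^j/\rho)^{1/\beta})$ distinct pairs $(\Pi_j\theta,\Pi_{j+1}\theta)$, and $\|\Pi_{j+1}\theta-\Pi_j\theta\|_w\le2^{1-j}\rho$. The first bound applies to these pairs. It also shows that $E_0\max_k|q_{\theta_k}-q_{\Pi_j\theta_k}|\to0$ as $j\to\infty$. Therefore
\[
E_0\max_k|q_{\theta_k}-q_{\Pi_0\theta_k}|\le C\sum_{j\ge0}(2^{-j}\rho)^{1-\frac1{2\beta}}\le C\rho^{1-\frac1{2\beta}},
\]
and the same holds for the $\theta_k'$.

It remains to treat the pairs $(\Pi_0\theta_k,\Pi_0\theta_k')$, of which at most $\exp(C\rho^{-1/\beta})$ are distinct. We have $\mathrm{KL}(P_{\theta_k},P_{\Pi_0\theta_k})\le C\rho^2E_{\theta_k}e^{2X^*}\le C\rho^2$ and $|w^2\delta_k|\le C$. By~\eqref{eq:change}, $\|\delta_k\|_{\Pi_0\theta_k}\le C\rho$, and so $\|\Pi_0\theta_k'-\Pi_0\theta_k\|_{\Pi_0\theta_k}\le C\rho$. One more application of the first bound completes the proof. \qed

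\subsection{Proof of Proposition~\ref{prop:est}}

We work conditionally on the labels. Let $\mathcal A$ be the event on which all $N$ paths satisfy
\[
(1+X^*)\sup_{s<1}|X_s-X_{\xi(s)}|\le N^{-\gamma}.
\]
By the BDG inequality and Lemma~\ref{lem:Theta}(b), the left side has $L^r$ norm at most $C_rn^{1/r-1/2}$. Markov's inequality with $r=8(2\beta+1)$ gives $\P(\mathcal A^c)\le CN^{-2}$.

Fix $k$ with $m=N_k\ge1$. Let $(f^*,\w f,U_i)$ stand for $(b_k^*,\w b_k,\Delta_iX)$ or for $(\sigma^{*2},\w\sigma_k^2,(\Delta_iX)^2)$. For a path of class $k$,
\[
U_i=\int_{t_i}^{t_{i+1}}\big(f^*(X_{t_i})+r_s\big)ds+\int_{t_i}^{t_{i+1}}y_s\,dW_s .
\]
In the first case, $r_s=b_k^*(X_s)-b_k^*(X_{t_i})$ and $y_s=\sigma^*(X_s)$. In the second case,
\[
r_s=\sigma^{*2}(X_s)-\sigma^{*2}(X_{t_i})+2(X_s-X_{t_i})b_k^*(X_s),\qquad y_s=2(X_s-X_{t_i})\sigma^*(X_s).
\]
On $\mathcal A$, we have $|r_s|\le CN^{-\gamma}$ and $|y_s|\le2c_1$. Let $\tilde y$ be $y$ truncated at $\pm2c_1$, and define
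\[
\nu(\delta)=\frac1m\sum_{j:Y_j=k}\int_0^1(w^2\delta)(X^j_{\xi(s)})\,\tilde y_s^j\,dW_s^j .
\]
The form $\nu$ is a finite linear combination of values of $\delta$, and the bracket of $\nu(\delta)$ is at most $C\|\delta\|_{N,k}^2/m$. By definition of $\w f$, the function $\w\delta=\w f-f^*\in2\Theta$ satisfies, on $\mathcal A$,
\begin{equation}\label{eq:basic}
\|\w\delta\|_{N,k}^2\le2\nu(\w\delta)+CN^{-\gamma}\|\w\delta\|_{N,k}.
\end{equation}

Let $t=3\log(eN)$ and $\varepsilon=m^{-\gamma}$, so that $\varepsilon^{-1/\beta}=m\varepsilon^2$. Let $\Pi_j$ be a nearest point map onto a $2^{-j}\varepsilon$-net $\mathcal N_j$ of $2\Theta$ given by Lemma~\ref{lem:Theta}(a). For deterministic $\delta$, set $v(\delta)=(\E\|\delta\|_{N,k}^2)^{1/2}$. The following three bounds hold with probability at least $1-Ce^{-t}$.
\begin{itemize}
\item For all $\delta\in\mathcal N_0$, $\nu(\delta)\le\frac1{16}\|\delta\|_{N,k}^2+C\eta_k^2$. This follows from the exponential supermartingale of $cm\,\nu(\delta)$ and a union bound.
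\item For all $\delta\in2\Theta$,
\[
|\nu(\delta-\Pi_0\delta)|\le C\sum_{j\ge0}2^{-j}\varepsilon\sqrt{\frac{(2^j/\varepsilon)^{1/\beta}+j+t}{m}}\le C\eta_k^2 .
\]
This follows from the exponential inequality and a union bound over the increments $\nu(\Pi_{j+1}\delta-\Pi_j\delta)$, whose brackets are at most $C4^{-j}\varepsilon^2/m$.
\item For all $\delta\in\mathcal N_0$, $v(\delta)^2\le2\|\delta\|_{N,k}^2+C\eta_k^2$. This is Bernstein's inequality for a mean of $m$ i.i.d.\ variables in $[0,C]$, with a union bound.
\end{itemize}
Since $\|\Pi_0\w\delta\|_{N,k}\le\|\w\delta\|_{N,k}+\varepsilon$, the first two bounds and~\eqref{eq:basic} give (i).

The third bound gives $v(\delta)\le C(\|\delta\|_{N,k}+\eta_k)$ for all $\delta\in2\Theta$. The function $w\delta$ is $C$-Lipschitz, so
\[
E_{\theta_k^*}\int_0^1(w\delta)^2(X_s)\,ds\le2v(\delta)^2+C/n\le C(\|\delta\|_{N,k}+\eta_k)^2 .
\]
This gives (ii), because $w^2|b/u-\theta_k^*|\le Cw\,(|b-b_k^*|+|u-\sigma^{*2}|)$. We conclude with a union bound over the at most $N$ classes present in the sample. \qed

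\section{Proofs of Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $\sigma^*\equiv1$, so $P_0$ is the Wiener measure. Let $m=N/K$ and $L=\log(eK)$.

\paragraph*{Construction.}
Fix a nonzero smooth function $\phi:\R\to[0,1]$ with support in $(0,1)$. For an integer $D\ge1$ and $a>0$, set
\[
\phi_j(x)=\phi(Dx-j+1),\qquad b_\omega=a\sum_{j=1}^D\omega_j\phi_j,\qquad\omega\in\{-1,1\}^D\cup\{0\}.
\]
There is a constant $c_\phi\in(0,1/2]$ such that $b_\omega\in\Sigma$ whenever $a\le c_\phi D^{-\beta}$, which we assume. We write $q_\omega$ for $q_{b_\omega}$, so that $q_0=1$. With $Z_j=\int_0^1\phi_j(X_s)dX_s$ and $V=\sum_j\int_0^1\phi_j^2(X_s)ds\le1$,
\begin{equation}\label{eq:logq}
\log q_\omega=a\langle\omega,Z\rangle-a^2V/2\qquad(\omega\ne0).
\end{equation}
By~\eqref{eq:ito}, $|\log q_\omega|\le C$. Hence, if class $k$ has drift $b_{\omega^k}$, Equation~\eqref{eq:excess} gives
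\begin{equation}\label{eq:logregret}
\cE(g)\ge\frac cK\,E_0\Big[\max_k\log q_{\omega^k}-\log q_{\omega^{g(X)}}\Big].
\end{equation}
Under $P_0$, the $Z_j$ are orthogonal, and the bracket of $Z_j$ is $\int\phi_j^2(x)\ell_1^x\,dx\le\sup_x\ell_1^x/D$. Moreover $E_0\ell_1^x\ge c$ on $[0,1]$. By (T2) and the BDG and H\"older inequalities,
\begin{equation}\label{eq:Z}
E_0Z_j^2\asymp D^{-1},\qquad E_0Z_j^4\le CD^{-2},\qquad E_0|Z|_1\ge c_2\sqrt D,
\end{equation}
for some constant $c_2>0$. Finally, Girsanov's formula and the binomial law of $N_k$ give
\begin{equation}\label{eq:chi}
E_0\big[q_\omega^2/q_{\omega'}\big]\le e^{\|b_\omega-b_{\omega'}\|_\infty^2},\qquad \E e^{sN_k}\le e^{2sm}\quad(0\le s\le1).
\end{equation}

We draw $\omega^1,\ldots,\omega^K$ independently from a prior, and we bound the average excess risk of a classifier $\widetilde g$ from below. Given the sample, the $\omega^k$ are independent, and the likelihood of $\omega^k$ is $\Lambda_k(\omega)=\prod_{j:Y_j=k}q_\omega(X^j)$. Let $\bar\Lambda_k$ be the average of $\Lambda_k$ over $\{-1,1\}^D$.

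\paragraph*{Dense prior.}
Take the uniform prior on $\{-1,1\}^D$, with $D\ge L$.

We first bound the gain of the Bayes classifier. The function $\Gamma(z)=\E\max_k\langle\omega^k,z\rangle$ is convex, positively homogeneous, and invariant under permutations and sign changes of the coordinates. Hence $\Gamma(z)\ge D^{-1}|z|_1\,\E\max_kS_k$, where $S_k=\sum_j\omega_j^k$.

Let $s=\max\{1,\max\{i\in\mathbb N_0:11^i\le K\}\}$, so that $cL\le s\le D$. Split $[D]$ into $s$ blocks of size at least $D/(2s)$. By the Paley--Zygmund inequality, a sum of $l$ uniform signs is at least $\sqrt l/2$ with probability at least $3/32>1/11$. Thus $\P(S_k\ge\sqrt{sD/8})\ge11^{-s}$, and this event occurs for some $k\ge2$ with probability at least $1/11$. Independently, $S_1\le0$ with probability at least $1/2$. So $\E\max_kS_k=\E[\max_kS_k-S_1]\ge c\sqrt{DL}$, and~\eqref{eq:Z} gives
\begin{equation}\label{eq:bayesgain}
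\E E_0\max_k\langle\omega^k,Z\rangle\ge c\sqrt L .
\end{equation}

We now bound the gain of $\widetilde g$. By~\eqref{eq:logq}, the posterior law of $\omega^k$ is a product measure. Let $\bar\omega^k$ be its mean. By Pinsker's inequality in each coordinate, $|\bar\omega^k|^2/2$ is at most the divergence of the posterior from the prior, which is the posterior mean of $\log(\Lambda_k(\omega^k)/\bar\Lambda_k)$. Jensen's inequality, used twice, and~\eqref{eq:chi} give
\begin{equation}\label{eq:info}
\E e^{|\bar\omega^k|^2/2}\le\E\frac{\Lambda_k(\omega^k)}{\bar\Lambda_k}
\le2^{-D}\sum_{\omega'\in\{-1,1\}^D}\E\frac{\Lambda_k(\omega^k)}{\Lambda_k(\omega')}\le\E e^{4a^2N_k}\le e^{8ma^2}.
\end{equation}
Therefore $\E\max_k|\bar\omega^k|^2\le2L+16ma^2$. Given the sample, $\langle\bar\omega^k,Z\rangle$ is the terminal value of a $P_0$-martingale with bracket at most $|\bar\omega^k|^2\sup_x\ell_1^x/D$. By Lemma~\ref{lem:mart},
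\begin{equation}\label{eq:learnergain}
\E E_0\langle\omega^{\widetilde g(X)},Z\rangle=\E E_0\langle\bar\omega^{\widetilde g(X)},Z\rangle
\le\E E_0\max_k|\langle\bar\omega^k,Z\rangle|\le C\sqrt L\,\sqrt{\frac{L+ma^2}{D}} .
\end{equation}

Choose $D=\lceil C_1\max(L,m^{1/(2\beta+1)})\rceil$ and $a=c_\phi D^{-\beta}$, so that $(L+ma^2)/D\le2/C_1$. For a large constant $C_1$, \eqref{eq:logregret}, \eqref{eq:bayesgain} and~\eqref{eq:learnergain} show that the average excess risk is at least
\[
\frac{ca\sqrt L}{K}\ge\frac{c\sqrt L}{K}\max\big(L,m^{1/(2\beta+1)}\big)^{-\beta}.
\]
This proves the theorem when $m\ge L^{2\beta+1}$. It also proves it when $m<L^{2\beta+1}$ and $K$ is at most a constant $K_0$, since the bound is then at least $c/K$.

\paragraph*{Sparse prior.}
Assume that $m<L^{2\beta+1}$ and $K>K_0$, where $K_0$ is a large absolute constant. Let $\rho=\min(1,\sqrt{L/m})$, so that $1\le\rho^{-1/\beta}\le L$. Set
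\[
D=\lceil\rho^{-1/\beta}/8\rceil,\qquad a=\min\{2^{-\beta}c_\phi,\ c_2\}\,\rho,\qquad\alpha=K^{-3/4}.
\]
Then $a\le c_\phi D^{-\beta}$, $2ma^2\le L/8$ and $2^D\le K^{1/4}$. The prior gives mass $1-\alpha$ to $0$ and spreads the mass $\alpha$ uniformly over $\{-1,1\}^D$.

The posterior probability that $\omega^k\ne0$ is $\zeta_k=\alpha\bar\Lambda_k/(1-\alpha+\alpha\bar\Lambda_k)$. Given the labels, the paths of class $k$ have density $1-\alpha+\alpha\bar\Lambda_k\ge1/2$ with respect to $P_0^{\otimes N_k}$. By~\eqref{eq:chi},
\[
\E\zeta_k^2\le2\alpha^2\,\E\int\bar\Lambda_k^2\,dP_0^{\otimes N_k}\le2\alpha^2\,\E e^{a^2N_k}\le2\alpha^2e^{L/8}.
\]
Hence $(\E\max_k\zeta_k)^2\le2K^{-1/2}(eK)^{1/8}\le1/100$.

Fix a test path $x$. The probability that $\omega^{\widetilde g(x)}\neq0$ is at most $\E\max_k\zeta_k\le1/10$. The probability that some $\omega^k$ equals the vector of signs of $Z(x)$, with $\mathrm{sign}(0)=1$, is at least $1-\exp(-K\alpha2^{-D})\ge1-1/e$. So, with probability at least $1/2$, such a class exists and yet $\widetilde g(x)$ is a class with zero drift. On this event, the integrand in~\eqref{eq:logregret} is at least $a|Z(x)|_1-a^2/2$, and it is always nonnegative. By Fubini's theorem and~\eqref{eq:Z}, the average excess risk is at least
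\[
\frac cK\Big(c_2a\sqrt D-\frac{a^2}2\Big)\ge\frac cK\,\rho^{1-\frac1{2\beta}}=\frac cK\,\psi(m,L).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $p=p^*_{\max}$, $m=Np$, $L=\log(e/p)$ and $\psi=\psi(m,L)$. If $m\le L$, the result follows from Proposition~\ref{prop:env}. Assume that $m>L$. Then~\eqref{eq:psi} gives $\sqrt{L/m}\le\psi$ and $N^{-\gamma}\le m^{-\gamma}\le\psi$.

The only properties of the estimators that we use are that $\w\theta_k\in\Theta$ and that, by Proposition~\ref{prop:est},
\begin{equation}\label{eq:good}
\|\w\theta_k-\theta_k^*\|_{\theta_k^*}\le C\eta_k\quad\text{for all $k$ with $N_k\ge1$}
\end{equation}
with probability at least $1-C/N$. By Proposition~\ref{prop:env}, the complement of this event contributes at most $Cp/N\le C\Psi_N(p)$.

Set $\w\theta_k=0$ when $N_k=0$. Let $\w Q_k=\w p_kq_{\w\theta_k}$ and $U=\max_{k:N_k\ge1}|\bar F_{\w\theta_k}-F_{\w\theta_k}(1)|$. By definition of $\w g$, we have $\w Q_{\w g}\ge e^{-2U}\max_k\w Q_k\ge(1-2U)\max_k\w Q_k$. Equation~\eqref{eq:excess} and Proposition~\ref{prop:env} then give
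\begin{equation}\label{eq:decomp}
\cE(\w g)\le C\max_k|\w p_k-p_k^*|+C\,\w p_{\max}\sup_{\vartheta\in\Theta}(E_\vartheta U^2)^{1/2}
+2E_0\max_k\w p_k|q_{\w\theta_k}-q_{\theta_k^*}|,
\end{equation}
where $\w p_{\max}=\max_k\w p_k$.

\paragraph*{Estimation of the weights.}
We apply (T3) to each $N_k$ with $r=2L$, and sum the $r$-th powers. Since $\sum_k(Np_k^*)^{r/2}\le m^{r/2}/p$,
\[
N\,\E\max_k|\w p_k-p_k^*|\le C\sqrt{rm}\,p^{-1/r}+CrN^{1/r}\le C\sqrt{Lm}.
\]
The last step uses $p^{-1/r}\le C$ and $N^{1/r}=(m/L)^{1/r}(L/p)^{1/r}\le C\sqrt{m/L}$. The first term of~\eqref{eq:decomp} thus has mean at most $Cp\sqrt{L/m}\le C\Psi_N(p)$. In particular, $\E\,\w p_{\max}\le Cp$.

\paragraph*{Discretization term.}
The maximum that defines $U$ has at most $N$ terms. Lemma~\ref{lem:Theta}(d) with $r=4\beta+2$ gives $(E_\vartheta U^2)^{1/2}\le CN^{1/r}n^{-1/2}\le CN^{-\gamma}$. The second term of~\eqref{eq:decomp} thus has mean at most $CpN^{-\gamma}\le C\Psi_N(p)$.

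\paragraph*{Estimation term.}
For $j\ge0$, let $I_j=\{k:2^{-j-1}<\w p_k\le2^{-j}\}$, $m_j=N2^{-j}$ and $L_j=\log(e2^j)$. The set $I_j$ has at most $2^{j+1}$ elements. If it is nonempty, then $m_j\ge1$ and $2^{-j}<2\w p_{\max}$. Since $\log(eN)=L_j+\log m_j$ and $\gamma<1/2$,
\[
\eta_k\le C\big(m_j^{-\gamma}+\sqrt{L_j/m_j}\big)\qquad(k\in I_j).
\]
The first summand is the larger one exactly when $m_j\ge L_j^{2\beta+1}$. On the event~\eqref{eq:good}, Proposition~\ref{prop:max} and~\eqref{eq:psi} therefore give
\[
E_0\max_{k\in I_j}\w p_k|q_{\w\theta_k}-q_{\theta_k^*}|\le C2^{-j}\psi(m_j,L_j)=C\Psi_N(2^{-j}).
\]
Each term of the minimum in~\eqref{eq:psi} has the form $L^sm^{-t}$ with $s,t\in[0,1/2]$. Hence, for $0<x\le y\le1$,
\[
\frac xy\le\frac{\Psi_N(x)}{\Psi_N(y)}\le\sqrt{\frac xy\Big(1+\log\frac yx\Big)}\le C\Big(\frac xy\Big)^{1/4}.
\]
Summing over the nonempty sets $I_j$, we find that the third term of~\eqref{eq:decomp} is at most $C\Psi_N(\w p_{\max})\le C(1+\w p_{\max}/p)\Psi_N(p)$ on the event~\eqref{eq:good}. This bound has mean at most $C\Psi_N(p)$. \qed

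\subsection{Proof of Corollary~\ref{coro}}

The first claim combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the second, the upper bound follows from $\Psi_N(p)\le p^{1-\gamma}\sqrt{\log(e/p)}\,N^{-\gamma}\le CN^{-\gamma}$. For the lower bound, take $\p^*=(1/2,1/2,0,\ldots,0)$ and apply Theorem~\ref{thm:lower} with two classes, noting that $\Psi_N(1/2)\ge N^{-\gamma}/2$. \qed

\section{Proofs of Section~\ref{sec:adapt}}

\subsection{Proof of Theorem~\ref{thm:adapt}}

For $1\le\beta''\le\beta'$, we have $\Sigma(\beta',R)\subset\Sigma(\beta'',2R)$. Let $\beta_0$ be the largest point of $\mathcal B$ not exceeding $\beta$. We apply Proposition~\ref{prop:est}(i) with parameters $(\beta'',2R)$ for all $\beta''\le\beta_0$ in $\mathcal B$, and Proposition~\ref{prop:est}(ii) with parameters $(\beta_0,4R)$. Since $\mathcal B$ has at most $C\log(eN)$ points, all these conclusions hold with probability at least $1-C/N$.

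On this event, $\|\w f_{\beta_0}-\w f_{\beta''}\|_{N,k}\le2C\eta_k(\beta'')$ for $\beta''\le\beta_0$. With $\lambda=2C$, the selected index is thus at least $\beta_0$. The selected function then belongs to $\Sigma(\beta_0,4R)$, and it lies within $(\lambda+C)\eta_k(\beta_0)$ of its target in $\|\cdot\|_{N,k}$. So, on this event, $\w\theta_k\in\Theta$ and~\eqref{eq:good} hold with parameters $(\beta_0,4R)$. Outside it, the excess risk is at most $Cp^*_{\max}$. The argument of Section~\ref{app:upper} now gives the claimed bound with $\beta_0$ in place of $\beta$.

It remains to compare the two rates. They coincide if $m\le L$. Otherwise $1/m$ and $L/m$ lie in $[1/N,1]$, and the exponents in~\eqref{eq:psi} differ by at most $C/\log(eN)$. The rates thus differ by a bounded factor. \qed

\subsection{Proof of Proposition~\ref{prop:L2}}

We use the dense prior of Section~\ref{app:lower}, now with $D=\lceil32\,m^{1/(2\beta+1)}\rceil$ and $a=c_\phi D^{-\beta}$. Inequality~\eqref{eq:info} does not require $D\ge L$, and it gives $\E|\bar\omega^k|^2\le16ma^2\le D/2$. The law of $X$ has density at least $c$ with respect to $P_0$, so
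\[
\cR_2(\h)-\cR_2(\h^*)\ge c\sum_kE_0\big(h^k-2\pi_k^*+1\big)^2,\qquad\pi_k^*=q_{\omega^k}\Big/\sum_lq_{\omega^l}.
\]
As a function of $\log q_{\omega^k}\in[-C,C]$, $\pi_k^*$ has derivative $\pi_k^*(1-\pi_k^*)\ge c/K$. Given the sample, the test path and $(\omega^l)_{l\ne k}$, its variance is therefore at least $cK^{-2}a^2\sum_j(1-(\bar\omega_j^k)^2)Z_j^2$. The conditional mean squared error of any estimator is at least this variance. We integrate using~\eqref{eq:Z} and sum over $k$. The average excess $L_2$ risk is at least $ca^2/K\ge cK^{-1}m^{-2\gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:ERM}}

We use the notation of Section~\ref{app:lower}, with
\[
D=\lceil C_1(N/K^2)^{1/(2\beta+1)}\rceil,\qquad a=c_\phi D^{-\beta}.
\]
The large constant $C_1$ is fixed at the end, and the constants $c,C$ do not depend on it until then. Class $1$ has drift $b_\omega$, where $\omega$ is uniform on $\{-1,1\}^D$. All other classes have zero drift.

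\paragraph*{The selected dimensions are small.}
Fix $\omega$. Let $\h=2\pi-1$, where $\pi$ takes its values in the probability vectors. Let $\chi$ be the loss of $\h$ minus the loss of $\h^*$ on one observation. Then $|\chi|\le\min(8,8\sqrt2|\pi-\pi^*|)$ and $\E\chi=4\E|\pi-\pi^*|^2$. Hence $\E\chi^2\le32\,\E\chi$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\E e^{-\chi/32}\le1$, and so
\begin{equation}\label{eq:expmom}
\E\exp\Big(\frac N{32}\big(\w\cR_2(\h^*)-\w\cR_2(\h)\big)\Big)\le1 .
\end{equation}
The model $\mathbf H_{D_1,D_2}$ has at most $CK(D_1+D_2)$ spline coefficients, each bounded by $N^C$. Since $n=N$, the loss is $N^C(1+X^*)$-Lipschitz in these coefficients. So there is a net of log-cardinality at most $CK(D_1+D_2)\log N$ on which the loss of any $\h\in\mathbf H_{D_1,D_2}$ is approximated within $(1+X^*)/N$. We apply~\eqref{eq:expmom} to the points of these nets, conditionally on $\widetilde\p$. For $\kappa_0\ge1$ large enough, the sum of $\exp(-N\pen(D_1,D_2)/64)$ over all points of all nets is at most $1$. Jensen's inequality then yields
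\[
\E\sup_{D_1,D_2}\ \sup_{\h\in\mathbf H_{D_1,D_2}}\Big\{\w\cR_2(\h^*)-\w\cR_2(\h)-\tfrac12\pen(D_1,D_2)\Big\}\le\frac CN .
\]
The score $\h_0=2\widetilde\p-1$ corresponds to zero drifts and belongs to $\mathbf H_{1,1}$. We have $\E|\widetilde\p-\p^*|^2\le1/N$ and $|\pi^*-\p^*|^2\le2(q_\omega-1)^2/K^2$. As $q_\omega\le C$ and $E_0(q_\omega-1)^2\le Ca^2$, the mean excess $L_2$ risk of $\h_0$ is at most $C/N+Ca^2/K^2$. Comparing the penalized criterion at $\w\h$ and at $\h_0$, we obtain
\[
\tfrac12\E\,\pen(\w D_1,\w D_2)\le\pen(1,1)+\frac CN+\frac{Ca^2}{K^2}.
\]
We multiply by $2NK/\kappa$ and use $\kappa\ge K$:
\[
K\log N\;\E[\w D_1+\w D_2]\le CK\log N+\frac{CNa^2}{K^2}\le\frac{CD}{C_1}.
\]
The last step uses $K\le N^{1/(2\beta+4)}$, which implies $K\log N\le C(N/K^2)^{1/(2\beta+1)}$. By Markov's inequality, there is a number $s_0\ge2$, independent of $\omega$, such that
\begin{equation}\label{eq:small}
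\P(\w D_1+\w D_2\le s_0)\ge\tfrac12,\qquad Ks_0\log N\le CD/C_1 .
\end{equation}

\paragraph*{Small models are almost uncorrelated with $\omega$.}
Fix $\widetilde\p$, which is independent of $\omega$. Let $\mathcal C$ be the class of the sets $\{g_\h=1\}$ with $\h\in\mathbf H_{D_1,D_2}$ and $D_1+D_2\le s_0$. Let $d\asymp Ks_0$ be an integer that bounds the number of coefficients of these models.

Consider $T\ge d$ paths and one pair $(D_1,D_2)$. The $Tn$ comparisons with $1/\log N$ that enter the definition of $\sigma^2$ are affine in the coefficients. By (T4), they divide the coefficient space into at most $(CTn/d)^d$ cells. On each cell, we multiply the inequalities $G_1+\log\widetilde p_1\ge G_k+\log\widetilde p_k$ by $\prod_i\sigma^2(X_{t_i})$. They become at most $TK$ polynomial inequalities of degree at most $n+2$; those with a zero weight are trivial. By (T4) again, $\mathcal C$ picks out at most $s_0^2(CTKN/d)^{2d}$ subsets of the $T$ paths. Its VC dimension is therefore at most $Cd\log N\le CD/C_1$.

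For a set of paths $B$, let $z_B=E_0[\one_BZ]\in\R^D$. By Bessel's inequality and~\eqref{eq:Z}, $|z_B-z_{B'}|^2\le CP_0(B\triangle B')/D$. Hence (T5) gives
\begin{equation}\label{eq:corr}
\E\sup_{B\in\mathcal C}|\langle\omega,z_B\rangle|\le C\sqrt{\frac{d\log N}{D}}\le\frac{C}{\sqrt{C_1}} .
\end{equation}

\paragraph*{Conclusion.}
Under $P_0$, the variable $\langle\omega,Z\rangle$ is centered, with variance at least $c$ and fourth moment at most $C$. Thus $E_0\langle\omega,Z\rangle_+\ge c_3$ for some constant $c_3>0$. By~\eqref{eq:logq} and~\eqref{eq:logregret}, every classifier $g$ satisfies, with $B=\{g=1\}$,
\[
\cE(g)\ge\frac cK\,E_0\big[(\log q_\omega)_+-\one_B\log q_\omega\big]\ge\frac{ca}K\Big(c_3-\frac a2-\langle\omega,z_B\rangle\Big).
\]
We use this bound for $g_{\w\h}$ on the event in~\eqref{eq:small}, and $\cE\ge0$ elsewhere. Since $a\le1/C_1$, Equation~\eqref{eq:corr} shows that, for $C_1$ large enough, the average excess risk is at least
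\[
\frac{ca}{K}\Big(\frac{c_3}{2}-\frac{C}{\sqrt{C_1}}\Big)\ge\frac{c\,c_3\,a}{4K}.
\]
As $a\asymp(K^2/N)^\gamma$, this is the first inequality of the theorem. The second follows from~\eqref{eq:psi}. \qed

\end{document}
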